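\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A One-Inequality Convergence Proof\\ for the $L_1/L_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the adaptive schemes of Wang, Yan, Rahimi, and Lou for the constrained $L_1/L_2$ minimization. Their main theorem states that a bounded sequence generated by the proximal scheme has a subsequence converging to a critical point. We derive this theorem in a few lines from a single inequality between function values. The proof needs no Lipschitz estimate, no control of the distance between iterates, and no limit of subgradients. It also covers the scheme without a proximal term, which the original analysis left open. Lastly, a short additional argument shows that a bounded sequence from either scheme reaches a critical point in finitely many steps and stays there.
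\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} problems in signal processing call for a sparse solution of an underdetermined system $A\h x=\h b$, where $A\in\R^{m\times n}$ has full row rank and $\h b\neq\h 0$. Finding the sparsest solution is NP-hard \cite{natarajan}, so one usually minimizes a substitute for the number of nonzero entries, such as the $L_1$ norm \cite{bp}. A scale-invariant substitute \cite{yex,rwdl} leads to the ratio model,
\begin{equation}\label{eq:ratio}
\min_{\h x\in\R^n}\ \frac{\|\h x\|_1}{\|\h x\|_2}\quad\text{s.t.}\quad A\h x=\h b.
\end{equation}

Wang et al.\ \cite{wyrl} proposed two adaptive schemes for \eqref{eq:ratio}. The first one, A1, solves a linear program at each step, and the second one, A2, adds a proximal term. Their main result \cite[Theorem~1]{wyrl} is that every bounded sequence generated by A2 has a subsequence converging to a critical point of \eqref{eq:ratio}. Its proof rests on four lemmas and does not extend to A1 \cite[Remark~2]{wyrl}. The shortest earlier argument for this result that we know is the one of Bo\c{t} and Csetnek \cite{bc} for general fractional programs. Zeng et al.\ \cite{zyp} later used the Kurdyka-\L{}ojasiewicz (KL) property to show that a bounded A2 sequence converges at a linear rate; see also \cite{bdl}.

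The analyses in \cite{wyrl,bc,zyp} all go through a sufficient decrease estimate, which forces successive iterates to approach each other. We show that the main theorem can be proved without this step. The contributions are as follows:
\begin{enumerate}
\item[(1)] We prove \cite[Theorem~1]{wyrl}, under its original hypotheses, from one inequality;
\item[(2)] The same proof shows that all cluster points of a bounded A1 sequence are critical;
\item[(3)] As a supplement, we improve the linear rate of \cite{zyp} to finite termination, without the KL property.
\end{enumerate}

\Cref{sec:schemes} recalls the two schemes, and \Cref{sec:connection} reviews the earlier arguments and what we borrow from them. The theorems are proved in \Cref{sec:convergence}. \Cref{sec:discussion} compares the proofs and gives an example, followed by conclusions in \Cref{sec:conclusion}.

\section{Numerical schemes}\label{sec:schemes}

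The feasible set $\h F=\{\h x\mid A\h x=\h b\}$ is closed and does not contain the origin. Therefore,
\[
\h v(\h x):=\frac{\|\h x\|_1}{\|\h x\|_2^2}\,\h x
\]
is continuous on $\h F$, and it satisfies $\langle\h v(\h x),\h x\rangle=\|\h x\|_1$. For a fixed $\beta\geq0$, we define on $\h F\times\h F$ the continuous function
\begin{equation}\label{eq:Q}
Q(\h y,\h x):=\|\h y\|_1-\langle\h v(\h x),\h y\rangle+\frac\beta2\|\h y-\h x\|_2^2 .
\end{equation}
Note that $Q(\h x,\h x)=0$. The schemes of \cite{wyrl} read
\begin{equation}\label{eq:scheme}
\begin{cases}
\h x^{(k+1)}\in\arg\min\limits_{\h y\in\h F}Q(\h y,\h x^{(k)}),\\
\alpha^{(k+1)}=\|\h x^{(k+1)}\|_1/\|\h x^{(k+1)}\|_2,
\end{cases}
\end{equation}
with $\beta=0$ for A1 and $\beta>0$ for A2. We only use the indices $k\geq1$. For these, \eqref{eq:scheme} holds with $\h x^{(k)}\in\h F$ and $\|\h v(\h x^{(k)})\|_2=\alpha^{(k)}$, however $\h x^{(0)}$ and $\alpha^{(0)}$ were chosen. A subproblem of A1 may have no solution or several. When we speak of a sequence generated by A1, a solution exists at each step and any one may be selected.

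Criticality is understood through the Karush-Kuhn-Tucker conditions, exactly as in \cite[Section~III-C]{wyrl}.

\begin{definition}\label{def:critical}
A vector $\h x^\ast\in\h F$ is a \textit{critical point} of \eqref{eq:ratio} if
\begin{equation}\label{eq:critical}
\h v(\h x^\ast)\in\partial\|\h x^\ast\|_1+\range(A^T).
\end{equation}
\end{definition}

Here $\partial\|\h x\|_1$ is the set of $\h u\in[-1,1]^n$ such that $u_j=\sign(x_j)$ whenever $x_j\neq0$. It depends only on the sign pattern of $\h x$, which is an element of $\{-1,0,1\}^n$.

\section{Connections to previous works}\label{sec:connection}

Three lines of work are related to our analysis. None of their results is assumed in \Cref{sec:convergence}.

\subsection{Gradient-based Methods}

Wang et al.\ \cite{wyrl} treat A2 as a proximal gradient method. They establish sufficient decrease and infer $\h x^{(k+1)}-\h x^{(k)}\to\h 0$. Three Lipschitz estimates then show that the proximal residual vanishes at a cluster point.

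Bo\c{t} and Csetnek \cite[Theorem~10]{bc} work under somewhat different hypotheses, but their argument carries over to a bounded A2 sequence and avoids the Lipschitz estimates. They write the optimality condition of every subproblem, derive sufficient decrease, and infer that the steps vanish. They then pass to the limit in the optimality conditions, using that the convex subdifferential has a closed graph.

\subsection{Inverse Power and Upper-bound Methods}

In their study of nonlinear inverse power methods, Hein and B\"uhler \cite{hb} argue that a cluster point solves its own subproblem, since otherwise a step from that point would lower the ratio below its limit; see also \cite{jsh}. To make this a contradiction, one has to transfer the decrease from the cluster point to the actual iterates, e.g., through continuity of the iteration map.

For methods that minimize a tight upper bound of the objective, Razaviyayn et al.\ \cite[Theorem~1]{rhl} reach the same conclusion by fixing a competitor and taking a limit of function values. We borrow this idea. Their theorem does not apply as stated, since $Q$ is not an upper bound of the ratio. In place of that property we use the bound of $Q$ from below by $L_1$-$\alpha L_2$, which is Dinkelbach's parametric objective \cite{dinkelbach}. This bound appears in \cite{wyrl}, where it serves to compare $\h x^{(k+1)}$ with $\h x^{(k)}$. Our observation is that a comparison with an \textit{arbitrary} feasible vector already yields the whole theorem.

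\subsection{Finite Termination}

Polyhedral structure is a classical source of finite termination, both for the proximal point algorithm \cite{rock76} and for the difference-of-convex algorithm \cite{dca}. For $L_1$ minimization over the unit sphere, finite termination is known for a recursion of linear programs \cite{tv} and, by recent work of Chen et al.\ \cite[Corollary~3.4 and Remark~3.3]{cpq}, for a proximal iteration. \Cref{thm:finite} is a counterpart for the affinely constrained schemes \eqref{eq:scheme}. For A2, the strongest earlier result we know is the linear rate in \cite[Theorem~4.5]{zyp}.

\section{Convergence analysis}\label{sec:convergence}

The only tool we need is the textbook Lagrange multiplier rule for the convex function $Q(\cdot,\h x)$. For completeness, a direct proof is included in the Appendix.

\begin{lemma}(Multiplier rule)\label{lem:rule}
Let $\h x\in\h F$. If $\h z$ minimizes $Q(\cdot,\h x)$ over $\h F$, then
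\[
\h v(\h x)-\beta(\h z-\h x)\in\partial\|\h z\|_1+\range(A^T).
\]
\end{lemma}

The case $\beta>0$ of the next theorem contains \cite[Theorem~1]{wyrl}.

\begin{theorem}\label{thm:main}
Let $\{\h x^{(k)},\alpha^{(k)}\}$ be generated by \eqref{eq:scheme} with any $\beta\geq0$. If $\{\h x^{(k)}\}$ is bounded, then it has a convergent subsequence, and the limit of every such subsequence is a critical point of \eqref{eq:ratio}.
\end{theorem}

\begin{proof}
For every $\h y\in\h F$, the minimality of $\h x^{(k+1)}$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:key}
\begin{split}
Q(\h y,\h x^{(k)})&\geq Q(\h x^{(k+1)},\h x^{(k)})\\
&\geq\|\h x^{(k+1)}\|_1-\alpha^{(k)}\|\h x^{(k+1)}\|_2\\
&=\big(\alpha^{(k+1)}-\alpha^{(k)}\big)\|\h x^{(k+1)}\|_2 .
\end{split}
\end{equation}
The left side is zero for $\h y=\h x^{(k)}$, so the positive sequence $\alpha^{(k)}$ is nonincreasing and converges. As $\{\h x^{(k)}\}$ is bounded, the right side tends to zero, and there is a subsequence $\h x^{(k_i)}\to\h x^\ast\in\h F$. Along any such subsequence, \eqref{eq:key} with $\h y$ fixed becomes in the limit
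\[
Q(\h y,\h x^\ast)\geq0=Q(\h x^\ast,\h x^\ast),\quad\forall\,\h y\in\h F.
\]
Hence $\h x^\ast$ minimizes $Q(\cdot,\h x^\ast)$ over $\h F$, and the multiplier rule with $\h z=\h x=\h x^\ast$ is \eqref{eq:critical}.
\end{proof}

\begin{remark}
The second inequality in \eqref{eq:key} discards the proximal term, and the proof never asks whether $\h x^{(k_i+1)}$ is close to $\h x^\ast$. This is why it applies to A1, the case left open in \cite[Remark~2]{wyrl}.
\end{remark}

The main theorem is now proved. The following supplement comes from the equality case of the Cauchy-Schwarz inequality.

\begin{theorem}\label{thm:finite}
Under the assumptions of \Cref{thm:main}, there is a critical point $\h x^\ast$ of \eqref{eq:ratio} such that $\h x^{(k)}=\h x^\ast$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Take $\h x^{(k_i)}\to\h x^\ast$ as in \Cref{thm:main}, and let $\alpha^\ast=\|\h x^\ast\|_1/\|\h x^\ast\|_2$. By monotonicity, $\alpha^{(k)}\geq\alpha^\ast$ for all $k\geq1$. We claim that every iterate $\h z=\h x^{(k)}$, $k\geq1$, satisfies
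\begin{equation}\label{eq:rigid}
\|\h z\|_1\leq\langle\h v(\h x^\ast),\h z\rangle\quad\Longrightarrow\quad\h z=\h x^\ast .
\end{equation}
Indeed, the premise gives
\[
\alpha^\ast\|\h z\|_2\leq\|\h z\|_1\leq\langle\h v(\h x^\ast),\h z\rangle\leq\alpha^\ast\|\h z\|_2 .
\]
Equality in the Cauchy-Schwarz inequality makes $\h z$ a multiple of $\h x^\ast$, and $A\h z=A\h x^\ast=\h b\neq\h 0$ forces $\h z=\h x^\ast$.

Keeping the proximal term in \eqref{eq:key} with $\h y=\h x^{(k)}$, we have
\[
\frac\beta2\|\h x^{(k+1)}-\h x^{(k)}\|_2^2\leq\big(\alpha^{(k)}-\alpha^{(k+1)}\big)\|\h x^{(k+1)}\|_2\to0 .
\]
Thus, whether $\beta>0$ or $\beta=0$,
\[
\h p_i:=\h v(\h x^{(k_i)})-\beta\big(\h x^{(k_i+1)}-\h x^{(k_i)}\big)\to\h v(\h x^\ast).
\]
There are finitely many sign patterns, so after thinning the subsequence we may assume that all $\h x^{(k_i+1)}$ share the same one. Fix one of these iterates and call it $\h z$. By \Cref{lem:rule}, $\h p_i\in\partial\|\h z\|_1+\range(A^T)$ for \textit{every} $i$. Since $A(\h x^\ast-\h z)=\h 0$, the subgradient inequality gives
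\[
\|\h x^\ast\|_1\geq\|\h z\|_1+\langle\h p_i,\h x^\ast-\h z\rangle .
\]
Letting $i\to\infty$ and using $\langle\h v(\h x^\ast),\h x^\ast\rangle=\|\h x^\ast\|_1$, we obtain the premise of \eqref{eq:rigid}. So the iterate $\h z$ equals $\h x^\ast$.

Finally, if $\h x^{(k)}=\h x^\ast$, then $Q(\h x^{(k+1)},\h x^\ast)\leq Q(\h x^\ast,\h x^\ast)=0$. Hence $\h x^{(k+1)}$ also satisfies the premise of \eqref{eq:rigid} and equals $\h x^\ast$. Induction completes the proof.
\end{proof}

\section{Discussions}\label{sec:discussion}

\Cref{tab:compare} compares three proofs of the main theorem. All of them use the monotonicity of $\alpha^{(k)}$, a convergent subsequence, and the multiplier rule. The table lists what each one needs in addition.

\begin{table}[t]
\caption{Further ingredients in the proofs of the main theorem.}\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{l|c|c|c}\hline
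 & \cite{wyrl} & \cite{bc} & \Cref{thm:main}\\ \hline
Sufficient decrease ($\beta>0$) & yes & yes & no\\ \hline
$\h x^{(k+1)}-\h x^{(k)}\to\h 0$ & yes & yes & no\\ \hline
Lipschitz estimates & yes & no & no\\ \hline
Continuity of the iteration map & yes & no & no\\ \hline
Subgradients at the iterates & no & yes & no\\ \hline
Closed graph of the subdifferential & no & yes & no\\ \hline
\end{tabular}
\end{table}

Boundedness cannot be dropped from either theorem. Following the suggestion of a zero column in \cite[Remark~3]{wyrl}, we take $A=[1\ \ 0]$, $\h b=1$, and $\beta>0$. For $\h x^{(k)}=(1,t_k)^T$ with $t_k\geq0$, the scheme \eqref{eq:scheme} becomes
\[
t_{k+1}=\max\left\{0,\ t_k+\frac{t_k-1}{\beta(1+t_k^2)}\right\}.
\]
This map is continuous, and its fixed points are $0$ and $1$. From a starting value above $1$, the sequence increases to infinity and has no cluster point. From a starting value in $[0,1)$, it is nonincreasing, and so it terminates at $0$ by \Cref{thm:finite}. By continuity, the number of steps tends to infinity as the starting value approaches $1$ from below. Therefore, the termination time of A2 has no bound in terms of $A$, $\h b$, and $\beta$ alone.

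\section{Conclusions and future works}\label{sec:conclusion}

We proved the convergence theorem of \cite{wyrl} by using the inequality \eqref{eq:key} twice, first with the current iterate as the competitor and then with a fixed one. The proof treats A1 and A2 together, and the finiteness of sign patterns strengthens its conclusion to finite termination. Like the original theorem, both results assume that the subproblems are solved exactly. Inexact inner solvers and estimates of the termination time for specific initial guesses, such as the $L_1$ solution, are left for future work.

\appendix[Proof of \Cref{lem:rule}]

\begin{proof}
Denote $\h p=\h v(\h x)-\beta(\h z-\h x)$, and let $P$ be the orthogonal projection onto $\ker A$. Let $\h d$ be the point of least $L_2$ norm in the compact convex set $\{P(\h p-\h u)\mid\h u\in\partial\|\h z\|_1\}$. Then $A\h d=\h 0$ and
\[
\langle\h p-\h u,\h d\rangle=\langle P(\h p-\h u),\h d\rangle\geq\|\h d\|_2^2,\quad\forall\,\h u\in\partial\|\h z\|_1 .
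\]
Choose $\h u\in\partial\|\h z\|_1$ with $u_j=\sign(d_j)$ wherever $z_j=0$. For small $t>0$, we have $\|\h z+t\h d\|_1=\|\h z\|_1+t\langle\h u,\h d\rangle$, and so
\begin{equation*}
\begin{split}
0&\leq Q(\h z+t\h d,\h x)-Q(\h z,\h x)\\
&=t\langle\h u-\h p,\h d\rangle+\frac{\beta t^2}{2}\|\h d\|_2^2
\leq-t\Big(1-\frac{\beta t}{2}\Big)\|\h d\|_2^2 .
\end{split}
\end{equation*}
Hence $\h d=\h 0$. By the definition of $\h d$, some $\h u'\in\partial\|\h z\|_1$ satisfies $\h p-\h u'\in(\ker A)^\perp=\range(A^T)$.
\end{proof}

\end{document}
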